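# Exact Data Dividends for Greedy Decision Trees Are #P-Hard with Two Features

Claude

*Autonomous unpublished manuscript*

## Abstract

People whose data supports profitable decisions may be paid according to Shapley or Owen values. Bax showed that both can be computed in polynomial time when decisions are based on binary label frequencies in bins that are fixed in advance. This paper determines how far that result extends when a greedy decision tree learns the bins from the data being valued. With two input features, computing an exact Shapley value is #P-hard for every depth limit, from a single split to a fully grown tree. This holds for the Gini, entropy, and misclassification criteria, with unweighted examples and no repeated feature values. With one feature and any fixed finite depth, Shapley values take polynomial time, but exact Owen values are #P-hard, even if no contributor supplies more than two examples. With one feature, distinct inputs, and no depth limit, both take polynomial time.

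## 1 Introduction

Organizations often sort cases into groups and then act on each group's history. An insurer may group drivers by age and mileage, and a retailer may group customers by how often they buy and how much they spend. If the resulting decisions earn a profit, then the people who supplied the data may ask for a share of it, called a *data dividend*.

Bax [1] proposes Shapley values as the shares for single examples and Owen values as the shares for contributors of several examples. He computes both in polynomial time for nearest-neighbor classifiers and for frequency-based decisions, which depend only on the labels in the bin that contains a new input. The bins may be the leaves of a tree, but they must be defined in advance. In practice, a tree is usually grown from the same examples that vote in its leaves [3], so an example can also create value by changing the bins.

This paper asks whether the dividend can still be computed once that contribution is counted. For binary labels, distinct feature values, and the Gini, entropy, or misclassification criterion, the answers are as follows.

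| Bins | Shapley values | Owen values |
|---|---|---|
| Fixed in advance [1] | polynomial | polynomial |
| Learned, one feature, no depth limit | polynomial | polynomial |
| Learned, one feature, any fixed finite depth | polynomial | #P-hard, even with at most two examples per contributor |
| Learned, two or more features, any depth limit or none | #P-hard | #P-hard |

The second row follows from Bax's work, because those trees are 1-nearest-neighbor classifiers. The last two rows are our results. In particular, learning a single split in the plane already makes an exact dividend as hard as computing a permanent.

Valuing training data by Shapley values was also proposed by Ghorbani and Zou [7] and by Jia et al. [9]. Much of the later work on exact methods concerns nearest-neighbor models [12, 18]. The closest lower bound we know is by Zhang et al. [19], who show that the related Banzhaf value is #P-hard for weighted nearest-neighbor classifiers. Like the classical result for weighted voting [4], it relies on large weights, and it comes with a pseudo-polynomial algorithm. Our examples have no weights, and our two-feature inputs are just ranks. Results on Shapley values for the *features* of an already trained tree [11, 17] concern a different game. We know of no earlier hardness result for valuing a tree's training examples.

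The main difficulty is that a Shapley value averages over all subsets of the data. A reduction needs some examples to be present at all times, to hold the tree in a known shape. Hardness proofs for database queries use such "exogenous" facts [10], and Bienvenu et al. [2] remove them for certain classes of queries. We show that for any integer-valued game, Shapley values reveal, modulo a prime, an alternating sum in which large blocks of interchangeable participants are always present. We then arrange the blocks so that two families of splits are almost tied, and the alternating sum counts perfect matchings.

Section 2 reviews the values and the trees. Section 3 collects lemmas on counting and on splits. Section 4 treats two features, and Section 5 treats one. Section 6 discusses consequences and open questions.

## 2 Review: Values and Trees

A game assigns a value $v(S)$ to each set $S$ of participants. Suppose the participants arrive in uniformly random order. The *Shapley value* [14] of $i$ is the expected change in value when $i$ arrives. Harsanyi [8] gives an equivalent formula:

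$$
\phi_i=\sum_{T\ni i}\frac{d(T)}{|T|},\qquad\text{where}\quad d(T)=\sum_{S\subseteq T}(-1)^{|T|-|S|}v(S). \tag{1}
$$

Now suppose the participants are partitioned into coalitions. The coalitions arrive in uniformly random order, and the members of each arrive consecutively, in an independent uniformly random order. The expected change in value when $i$ arrives is then its *Owen value* [13]. The changes within a coalition telescope. So the Owen values of its members sum to its Shapley value in the game whose participants are whole coalitions.

Our participants are $n$ in-sample examples. Each has an input with rational features and a label, $+1$ or $-1$. We assume throughout that no two examples have the same value of any feature.

An *impurity* is a continuous function $f$ on $[0,1]$ with $f(\pi)=f(1-\pi)$, $f(0)=0$, and $f(1/2)=1/2$, of one of two kinds:

- the misclassification impurity, $\min(\pi,1-\pi)$;
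- a *smooth* impurity, which is twice differentiable with $f''<0$ on $(0,1)$.

Gini impurity and entropy are smooth after scaling, which does not affect the tree. A bin with $a$ positive and $b$ negative examples has cost

$$H(a,b)=(a+b)\,f\!\left(\frac{a}{a+b}\right),\qquad H(0,0)=0.$$

The function $H$ is symmetric, continuous, concave, and homogeneous of degree one. Concavity and symmetry of $f$ give

$$
\min(a,b)\le H(a,b)\le \frac{a+b}{2}. \tag{2}
$$

The *greedy tree* with depth limit $D\in\{1,2,\ldots\}\cup\{\infty\}$ on a set $S$ starts with all of $S$ in a root of depth zero. A node is split if its depth is less than $D$ and it holds both labels. The split compares one feature to a threshold midway between two consecutive values in the node, and it minimizes the sum of the two children's costs. Ties go to the lowest-numbered feature and then to the lowest threshold. An input equal to the threshold goes to the lower side.

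The leaves are the bins. For an out-of-sample input $x$ with label $y$, the output is the majority label in the bin of $x$. Following [1], $v(S)$ is $v_c$ if the output is correct, $v_w$ if it is wrong, and $v_n$ if there is no majority or $S$ is empty. These payoffs are integers with $v_c\ne v_w$.

The impurity, the depth limit, and the payoffs are fixed, and the data is the input. Hardness is under polynomial-time Turing reductions. We use Valiant's theorem [16] that computing the permanent of a 0-1 matrix is #P-hard.

## 3 Some Useful Lemmas on Counting and Splitting

### 3.1 Counting

The first lemma keeps some participants present. Suppose the participants are $Q\cup B$, where $B$ is disjoint from $Q$ and is partitioned into *blocks*. Call the blocks *uniform* if $v(S\cup J)$, for $S\subseteq Q$ and $J\subseteq B$, depends only on $S$ and on how many members $J$ takes from each block. The proof uses cancellation by symmetry, a standard idea in modular counting (see [5]).

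**Lemma 3.1.** *Let $q$ be a power of a prime $p$. Let $v$ be an integer-valued game on $Q\cup B$, where $|Q|=q$ and $B$ consists of a fixed number of uniform blocks whose sizes are multiples of $q$. Let $i\in Q$. Then*

$$\sum_{S\subseteq Q}(-1)^{|S|}\,v(S\cup B)\ \bmod p$$

*can be computed in time polynomial in $q+|B|$, given access to the Shapley values of $i$ in the restrictions of $v$ to sets $Q\cup J$ with $J\subseteq B$.*

*Proof.* Let $\mathbf c$ be the vector of block sizes. For vectors $\mathbf 0\le\mathbf k\le\mathbf j\le\mathbf c$, write $|\mathbf k|=\sum_h k_h$ and $\binom{\mathbf j}{\mathbf k}=\prod_h\binom{j_h}{k_h}$. For $T\subseteq Q$, let $d(T,\mathbf k)$ be $d(T\cup J)$ for any $J$ with block counts $\mathbf k$. By (1), the Shapley value of $i$ in a restriction with block counts $\mathbf j$ is

$$
\sum_{\mathbf k\le \mathbf j}\binom{\mathbf j}{\mathbf k}e(\mathbf k),
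\qquad\text{where}\quad
e(\mathbf k)=\sum_{i\in T\subseteq Q}\frac{d(T,\mathbf k)}{|T|+|\mathbf k|}.
$$

This is a triangular system of polynomial size with ones on the diagonal, so we can solve it for every $e(\mathbf k)$.

Suppose all entries of $\mathbf k$ are multiples of $q$. We have

$$
(q+|\mathbf k|)\,e(\mathbf k)=d(Q,\mathbf k)+\sum_{i\in T\subsetneq Q}\frac{q+|\mathbf k|}{|T|+|\mathbf k|}\,d(T,\mathbf k).
$$

In each fraction, $q$ divides the numerator. It does not divide the denominator, since $0<|T|<q$. So in lowest terms, $p$ divides the numerator and not the denominator. Reducing modulo $p$ therefore gives $d(Q,\mathbf k)\bmod p$.

Finally, inclusion-exclusion over $B$ gives

$$
\sum_{S\subseteq Q}(-1)^{q-|S|}v(S\cup B)=\sum_{J\subseteq B}d(Q\cup J)=\sum_{\mathbf k\le\mathbf c}\binom{\mathbf c}{\mathbf k}d(Q,\mathbf k).
$$

Since $(1+z)^{c_h}\equiv(1+z^q)^{c_h/q}\pmod p$, the coefficient $\binom{\mathbf c}{\mathbf k}$ vanishes modulo $p$ unless all entries of $\mathbf k$ are multiples of $q$. We know the remaining terms modulo $p$. ∎

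Next we need an alternating sum that is hard to compute. A *core* is a set $Q$ of elements labeled $\pm1$, with two linear orders. For $S\subseteq Q$, list $S$ in the first order, and let $M_1(S)$ be the largest sum of labels in a prefix, allowing the empty prefix. Define $M_2(S)$ in the same way from the second order. If the labels are ballots, these are the largest leads the positive side holds under two orders of counting. With $I(\cdot)$ as the indicator function, let

$$\chi(Q)=\sum_{S\subseteq Q}(-1)^{|S|}\,I\big(M_2(S)>M_1(S)\big).$$

The next proof uses interpolation modulo a prime, as in other counting reductions [15].

**Lemma 3.2.** *Given a $t\times t$ 0-1 matrix and a prime $p>t(t+1)$, we can construct $p$ cores, each of size $p^2$, whose values of $\chi$ modulo $p$ determine the permanent modulo $p$. Both the construction and the recovery take time polynomial in $p$.*

*Proof.* We make one core for each $\lambda\in\{0,\ldots,p-1\}$. For each matrix entry $(i,j)$ equal to one, make $w_{ij}=\lambda^{i+j}\bmod p$ negative elements. Let $R_i$ list those from row $i$, and let $C_j$ list those from column $j$. Add positive elements $z_1,\ldots,z_t,u^+,z^*$ and a negative element $u^-$. This makes at most $t^2(p-1)+t+3\le p^2$ elements. Add a list $P$ of negative elements to reach $p^2$. The orders are

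$$
\begin{aligned}
\text{first:}\quad &u^-,\ u^+,\ R_1,\ z_1,\ R_2,\ z_2,\ \ldots,\ R_t,\ z_t,\ P,\ z^*;\\
\text{second:}\quad &u^+,\ u^-,\ z_1,\ C_1,\ z_2,\ C_2,\ \ldots,\ z_t,\ C_t,\ P,\ z^*.
\end{aligned}
$$

First sum over the presence of $u^+$ and $u^-$. Suppose a set containing neither has maxima $(M_1,M_2)$. Adding $u^+$ raises both maxima by one, so those two terms cancel. Adding both elements gives $(M_1,\max(M_2,1))$. Adding only $u^-$ gives $(\max(M_1,1)-1,\ \max(M_2,1)-1)$. So, apart from the sign of the original set, the four terms total

$$
I\big(\max(M_2,1)>M_1\big)-I\big(\max(M_2,1)>\max(M_1,1)\big)=I(M_1=0\text{ and }M_2\le1).
$$

Next sum over the presence of $z^*$. A set that fails this condition still fails it after $z^*$ is added. A set that meets it has label sum at most zero, and it still meets it after $z^*$ is added unless that sum is zero. Sets with label sum zero have even size. So $\chi(Q)$ is the number of sets $S\subseteq Q-\{u^+,u^-,z^*\}$ with label sum zero, $M_1(S)=0$, and $M_2(S)\le1$. Call these sets *feasible*.

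Feasibility depends only on which $z_i$ are chosen and on the number $k_{ij}$ of elements chosen from each entry. No element of $P$ can be chosen, since the prefix before $P$ would then have positive sum. Each feasible pattern of choices contributes $\prod_{ij}\binom{w_{ij}}{k_{ij}}$ sets. Since $k_{ij}\le t<p$, this is, modulo $p$, a polynomial in $\lambda$ of degree $\sum_{ij}(i+j)k_{ij}$. That degree is the sum of the row and column indices of the chosen negative elements.

Suppose the chosen positive elements have indices $i_1<\cdots<i_s$, so there are also $s$ negative elements.

- Since $M_1=0$, the $l$th smallest row index among the negative elements is at most $i_l$.
- Since $M_2\le1$, the $l$th smallest column index is at most $i_{l+1}-1$ for $l<s$. The largest is at most $t$.

In each case the bounds are distinct members of $\{1,\ldots,t\}$. So the degree is at most $t(t+1)$, with equality only if $s=t$ and every row and column is used once.

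Conversely, all the $z_i$ together with one element from each entry of a perfect matching form a feasible set, since the labels alternate in both orders. Each such pattern contributes $\lambda^{t(t+1)}$ modulo $p$. So the coefficient of $\lambda^{t(t+1)}$ is the permanent modulo $p$. The degree is less than $p$, so the $p$ values determine this coefficient by interpolation. ∎

**Lemma 3.3.** *Suppose that, from any core $Q$ of sufficiently large size $q$, we can construct in polynomial time an integer-valued game on $Q\cup B$ with these properties:*

1. *The set $B$ consists of a fixed number of uniform blocks, with sizes that are multiples of $q$ and polynomial in $q$.*
2. *For fixed integers $c_0$ and $c_1\neq0$, and all $S\subseteq Q$, we have $v(S\cup B)=c_0+c_1I(M_2(S)>M_1(S))$.*

*Then computing Shapley values in restrictions of these games is #P-hard.*

*Proof.* Given a $t\times t$ matrix, take the first $t$ primes $p$ that exceed $t(t+1)$ and $|c_1|$ and for which $q=p^2$ is sufficiently large. They are polynomial in $t$. For each core from Lemma 3.2, Lemma 3.1 gives $c_1\chi(Q)\bmod p$, because the $c_0$ terms cancel. So we obtain the permanent modulo each prime. The product of the primes exceeds $t!$, so the Chinese remainder theorem gives the permanent. ∎

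### 3.2 Splitting

A *cut* divides a node's examples, sorted by one feature, into a prefix and a suffix. We allow an empty side. Such a cut costs at least as much as every split, because a concave homogeneous function is superadditive. The next lemma is the boundary-point principle of Fayyad and Irani [6].

**Lemma 3.4.** *If a minimum-cost cut lies strictly inside a run of consecutive examples with the same label, then the cuts at both ends of the run also have minimum cost.*

*Proof.* The cost is a concave function of the number of the run's examples in the prefix. So an inside cut costs at least a weighted average of the two end costs, with both weights positive. ∎

For the rest of the paper, fix an integer $r\ge4$ with

$$3H(r,1)<r. \tag{3}$$

This is possible because $H(r,1)/r=H(1,1/r)\to0$. For a core of size $q$, let

$$m=q^2\qquad\text{and}\qquad N=Kq^4,$$

where $K$ is a positive integer constant chosen below. Asymptotic notation refers to $q\to\infty$ and is uniform over cores and their subsets.

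Both reductions lead to splits of the following form. The *first bin* holds $rN$ positive and $N$ negative examples. The *second bin* holds $2rN$ negative and $2N$ positive examples. A fixed set $X$ of at most $2q$ further examples is divided between the bins, and the *score* of the split is the label sum of the part of $X$ in the first bin. There are also $m$ positive and $m$ negative *tie-breaking* examples. The split has

- *type 1* if they are all in the first bin;
- *type 2* if they are all in the second bin;
- *type 0* if the negative ones are in the first bin and the positive ones are in the second.

**Lemma 3.5.** *There is a constant $K$ such that, for all sufficiently large $q$:*

1. *Each of these splits costs less than $rN$.*
2. *Among splits of types 1 and 2, a higher score means a strictly lower cost.*
3. *A type 1 split costs no more than a type 2 split with the same score.*
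4. *A type 0 split costs more than every split of type 1 or 2.*

*Proof.* By homogeneity and continuity, each split costs $(3H(r,1)+o(1))N$. So (3) gives the first claim.

Let $\pi=r/(r+1)$ and $N'\in\{N,2N\}$. Consider a bin with $rN'+a$ majority and $N'+b$ minority examples, where $0\le a,b\le m+2q$. Its size is $\nu=(r+1)N'+a+b$, and its majority fraction is $\pi+(a-rb)/((r+1)\nu)$. Expanding $f$ to second order at $\pi$ shows that its cost is

$$
N'H(r,1)+\alpha(a+b)+\kappa b-\mu\,\frac{(a-rb)^2}{N'}+o(1), \tag{4}
$$

where

$$\alpha=f(\pi)+\frac{f'(\pi)}{r+1},\qquad \kappa=-f'(\pi)>0,\qquad \mu=-\frac{f''(\pi)}{2(r+1)^3}.$$

The remainder is $o(1)$ because $(a-rb)^2/N'$ is bounded. For a smooth impurity, $\mu>0$. For misclassification, $\mu=0$ and the remainder is exactly zero.

Let $\theta=\mu(r-1)^2/K$, and choose $K$ so that $\theta<\kappa$. Now sum (4) over the two bins. The first two terms give the same total for every split.

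If $X$ has $X_+$ positive examples, then the number of its members that are in the minority of their bins is $X_+$ minus the score. For types 1 and 2, exactly $m$ tie-breaking examples are in the minority. The quadratic term is $o(1)$ for the bin without tie-breaking examples. For the bin with them, it is $-\theta+o(1)$ for type 1 and $-\theta/2+o(1)$ for type 2. So, apart from a common constant, the costs are

$$
-\kappa\cdot\text{score}-\theta+o(1)\quad\text{(type 1)},\qquad
-\kappa\cdot\text{score}-\theta/2+o(1)\quad\text{(type 2)}.
$$

Scores are integers and $0\le\theta<\kappa$, which gives the second claim. The third holds strictly for a smooth impurity and with equality for misclassification.

A type 0 split puts all $2m$ tie-breaking examples in the minority. So it costs at least $\kappa(m-2q)-O(1)$ more than any split of type 1 or 2, which gives the fourth claim. ∎

## 4 Trees with Two Features

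A core has two orders, so it can be placed in the plane with one order on each axis. We will surround it with blocks that force the root to split through the core. The root then uses the feature in which the positive labels attain the larger lead.

Given a core $Q$ of size $q$, make one example for each element, with the same label. Add seven blocks:

| Block | $B_1$ | $B_2$ | $B_3$ | $B_4$ | $B_5$ | $B_6$ | $B_7$ |
|---|---|---|---|---|---|---|---|
| Label | $+$ | $-$ | $+$ | $-$ | $-$ | $-$ | $+$ |
| Size | $m$ | $N+m$ | $rN$ | $(2r-2)N$ | $N$ | $N$ | $2N$ |

The feature values of the examples and of $x$ are their ranks in these lists:

$$
\begin{aligned}
\text{feature 1:}\quad &B_1,\ B_2,\ B_3,\ Q\text{ in its first order},\ B_4,\ B_5,\ B_6,\ B_7,\ x;\\
\text{feature 2:}\quad &x,\ B_5,\ B_3,\ Q\text{ in its second order},\ B_4,\ B_7,\ B_6,\ B_2,\ B_1.
\end{aligned}
$$

Each block's members appear in the same order in both lists. Let $B$ be the union of the blocks, and let $y=+1$. In the next two lemmas, $q$ is sufficiently large, $S\subseteq Q$, and the tree is grown on $S\cup B$.

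**Lemma 4.1.** *The root splits between $B_3$ and $B_4$. It uses feature 2 if and only if $M_2(S)>M_1(S)$.*

*Proof.* Take $X=S$, and regard $B_1$ and $m$ members of $B_2$ as the tie-breaking examples. The splits between $B_3$ and $B_4$ in feature 1 have type 1, and their scores are the prefix sums of $S$ in the first order. Those in feature 2 have type 2, and their scores are the prefix sums in the second order. By Lemma 3.5, they all cost less than $rN$.

By (2), a cut that leaves $B_3$ and $B_4$ together costs at least $rN$. In each feature, every block has such a cut at one or both of its ends. So, by Lemma 3.4, no minimum-cost cut is inside a block, and the root splits between $B_3$ and $B_4$.

By Lemma 3.5, the root uses the feature with the higher maximum score. If the maxima are equal, then feature 1 attains the minimum cost and wins any tie. ∎

It remains to show that the root's choice determines the output, however far the tree grows.

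**Lemma 4.2.** *If $D=1$, the output is negative when the root uses feature 1 and positive when it uses feature 2. If $2\le D\le\infty$, the outputs are reversed.*

*Proof.* Suppose the root uses feature 1. Then $x$ is in a node with $B_4,B_5,B_6,B_7$ and part of $S$. Its majority is negative, which settles $D=1$.

If $D\ge2$, that node is split. Cutting off $B_7$ in feature 1 costs $o(N)$, since the other side has at most $q$ positive examples. Every other cut that is not inside a block, in either feature, leaves $B_7$ with $B_4$ or $B_6$ and so costs at least $N$. By Lemma 3.4, the tree cuts off $B_7$ in feature 1. The input $x$ goes with $B_7$, which has only one label and so is a leaf. The output is positive.

Now suppose the root uses feature 2. Then $x$ is in a node with $B_3$, $B_5$, and part of $S$. Its majority is positive, which settles $D=1$.

If $D\ge2$, that node is split. Separating $B_3$ from $B_5$ costs $o(N)$, and leaving them together costs at least $N$. By Lemma 3.4, the tree separates them without dividing either. In both features, $B_5$ lies between $x$ and all the other examples in the node. So $x$ goes with $B_5$, and any later node that contains $x$ and a member of $S$ contains all of $B_5$. The bin of $x$ is therefore either a nonempty subset of $B_5$ or all of $B_5$ with at most $q$ other examples. The output is negative. ∎

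**Theorem 4.3.** *Fix any impurity, any depth limit $D\in\{1,2,\ldots\}\cup\{\infty\}$, and payoffs with $v_c\ne v_w$. For the greedy tree with two features, computing the exact Shapley value of one in-sample example on one out-of-sample example is #P-hard.*

*Proof.* The input $x$ is above every example in feature 1 and below every example in feature 2. So the output depends only on the labels and the two relative orders of the examples present. Two sets with the same part of $Q$ and the same block counts agree in these respects, so the blocks are uniform. Their sizes are multiples of $q$ and are $O(q^4)$.

Lemmas 4.1 and 4.2 supply the second condition of Lemma 3.3, with $c_1=\pm(v_c-v_w)$. Restricting the game just deletes examples, which gives another instance of the same problem. So Lemma 3.3 applies. ∎

The theorem extends to more features: copy feature 1, and the tie rule never selects a copy. It also applies to Owen values, which equal Shapley values when each coalition has one member.

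## 5 Trees with One Feature

### 5.1 Shapley Values

With one feature, a single pass through the sorted examples can check that a proposed split is the best one. This lets us count all the subsets that lead $x$ through the same splits.

**Theorem 5.1.** *For one feature and fixed finite $D$, a Shapley value can be computed with $O(n^{4D+5})$ arithmetic operations and comparisons of split costs. For the Gini, entropy, and misclassification impurities, this takes polynomial time.*

*Proof.* Number the examples by increasing input. For a set $S$, let $a_j$ and $b_j$ count the positive and negative examples in $S\cap\{1,\ldots,j\}$. The *record* of $S$ consists of $(a_n,b_n)$ and, for each split on the route from the root to the bin of $x$, the tuple $(l,l',a_l,b_l)$. Here $l<l'$ are the members of $S$ adjacent to the threshold.

There are $O(n^{4D+2})$ candidate records. Each fixes the thresholds on the route, the index range and label counts of each node on it, and the costs of its splits. It also fixes $|S|$ and $v(S)$. Discard a candidate if it implies negative counts, puts $l$ or $l'$ outside its node, splits a node that should be a leaf, or ends at a node that should be split.

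By induction along the route, a set $S$ has a given remaining record if and only if:

- its counts at $n$ and at each $l$ are as recorded;
- for each split, it contains $l$ and $l'$ and nothing between them;
- for each split, and each member $j$ of $S$ in that node other than the last, the cut after $j$ costs at least as much as the recorded split, and strictly more if $j<l$.

Given the record, $(a_j,b_j)$ determines whether a member $j$ is last in its node and what the cut after it costs. So each condition is a collection of restrictions on individual tuples $(j,a_j,b_j,I(j\in S))$. Dynamic programming over the $O(n^3)$ states $(j,a_j,b_j)$ counts the sets that meet them all.

Summing over records gives $V_s=\sum_{|S|=s}v(S)$ for every $s$. Repeating without example $i$ gives sums $V'_s$, with $V'_n=0$. Then

$$\phi_i=\frac1n\sum_{s=0}^{n-1}\binom{n-1}{s}^{-1}\left(V_{s+1}-V'_{s+1}-V'_s\right).$$

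All counts have $O(n)$ bits. Gini and misclassification costs are rational. For entropy, $4^{H(a,b)}=(a+b)^{a+b}/(a^ab^b)$, with $0^0=1$, so costs can be compared using integers with $O(n\log n)$ bits. ∎

### 5.2 Owen Values

The single pass fails for Owen values, because a coalition links examples at different places on the line. We will use coalitions of size two to lay out both orders of a core side by side.

Let $D$ be finite. Given a core $Q$, let $Q'$ be a copy of $Q$ in its second order. Let $Q''$ be a copy in the *reverse* of its first order, with all labels *negated*. The two copies of each element form a coalition. Add the following blocks, in which every example is a coalition by itself:

| Block | $A_1$ | $A_2$ | $A_3$ | $A_4$ | $A_5$ | $A_6$ | $A_7$ | $W_h$, for $1\le h<D$ |
|---|---|---|---|---|---|---|---|---|
| Label | $-$ | $+$ | $-$ | $+$ | $-$ | $+$ | $-$ | $(-1)^{h+1}$ |
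| Size | $N$ | $rN$ | $m$ | $m$ | $rN$ | $2N$ | $rN$ | $2^{h+1}rN$ |

In order of *decreasing* input, the arrangement is

$$A_1,\ A_2,\ Q',\ A_3,\ x,\ A_4,\ Q'',\ A_5,\ A_6,\ A_7,\ W_1,\ \ldots,\ W_{D-1}.$$

Give each copied element and each block its own integer position. Put each block's members at distinct points within $1/10$ of its position. Put $x$ at an integer plus $1/4$, and let $y=+1$.

In the next two lemmas, $q$ is sufficiently large, and the tree is grown on all the blocks and both copies of a set $S\subseteq Q$. The blocks $W_h$ serve to use up all but one level of the tree.

**Lemma 5.2.** *The first $D-1$ splits on the route of $x$ cut off $W_{D-1},\ldots,W_1$, in that order.*

*Proof.* Consider a node holding everything through $W_h$. The number of examples before $W_h$ is $(2^{h+1}-1)rN+3N+o(N)$. By (2) and $r\ge4$, cutting off $W_h$ costs less than $2^hrN$.

Every other cut that is not inside a block costs at least $2^hrN$:

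- If $h\ge2$, it leaves $W_{h-1}$ with $W_h$.
- If $h=1$, it either leaves both $A_5$ and $A_7$ with $W_1$, or it is adjacent to $A_6$. In the latter case, one side holds $A_2$ and $A_5$ and the other holds $A_7$ and $W_1$, so each side costs at least $rN$.

Lemma 3.4 excludes cuts inside blocks. ∎

**Lemma 5.3.** *The output is negative if $M_2(S)>M_1(S)$ and positive otherwise.*

*Proof.* By Lemma 5.2, the last split acts on the examples from $A_1$ through $A_7$. Let $X$ consist of both copies of $S$, and let $A_3$ and $A_4$ be the tie-breaking examples.

A cut between $A_2$ and $A_3$ has type 2. Its score is a prefix sum of $S$ in the second order, and every such sum occurs. It leaves $x$ in the second bin, whose majority is negative.

A cut between $A_4$ and $A_5$ has type 1. Its score is the label sum of $S$ minus a suffix sum in the first order. So these scores are exactly the prefix sums in the first order. Such a cut leaves $x$ in the first bin, whose majority is positive.

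The cut between $A_3$ and $A_4$ has type 0. Every remaining cut that is not inside a block leaves $A_2$ with $A_5$ and costs at least $rN$. By Lemma 3.5, none of these has minimum cost. Every block has one of them at an end, so Lemma 3.4 excludes cuts inside blocks.

Type 1 cuts have lower thresholds than type 2 cuts, so they win ties. By Lemma 3.5, the tree chooses type 2 exactly when $M_2(S)>M_1(S)$. ∎

**Theorem 5.4.** *Fix any impurity, any finite depth limit $D\ge1$, and payoffs with $v_c\ne v_w$. For the greedy tree with one feature, computing an exact Owen value is #P-hard, even if every coalition has at most two examples. So is computing the total Owen value of a coalition.*

*Proof.* Consider the game whose participants are the coalitions, and identify each two-example coalition with its element of $Q$. The part of $Q$ present and the block counts determine the sequence of labels, and hence all cuts in the tree. Each threshold is within $1/10$ of a multiple of $1/2$ that is determined by the blocks or copies on its two sides. Since $x$ is at least $1/4$ from every such multiple, its route is determined as well. So the blocks are uniform.

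The block sizes are multiples of $q$ and are $O(q^4)$. By Lemmas 5.3 and 3.3, Shapley values in restrictions of this game are #P-hard. Each is the total Owen value of a coalition, which is a sum of at most two Owen values. ∎

### 5.3 Fully Grown Trees

Removing the depth limit returns us to a case that Bax solved [1, Section 5]. We include a short argument to complete the table.

**Theorem 5.5.** *For one feature and $D=\infty$, Shapley and Owen values can be computed in polynomial time.*

*Proof.* Every leaf holds a single label, and every threshold is midway between consecutive examples. So the output is the label of the nearest neighbor of $x$, with distance ties going to the lower input.

An example $i$ therefore changes the value only by arriving first or by displacing a farther example $j$ as the nearest neighbor. Each of these events fixes the change in value. Each says that at most one specified example precedes $i$ and that a specified set follows it.

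Unless it is impossible, such an event factors into a condition on the order of the coalitions and a condition on the order within the coalition of $i$. In a random order, the probability that $a$ specified items precede a given item and $b$ others follow it is $a!\,b!/(a+b+1)!$. So an Owen value is a sum of at most $n$ easily computed terms. Shapley values are the case of one-member coalitions. ∎

## 6 Discussion

An organization that promises an exact dividend has a choice to make. It can learn its bins from a separate data set and pay only for the votes cast in them, using Bax's methods. Or it can also pay for helping to choose the bins. Our results show that the second promise is #P-hard to keep even for a single split, once there are two features or contributors with two examples.

The lower bounds concern worst-case instances and high precision. Sampling random arrival orders estimates either value to additive error $\epsilon$, with high probability, using $O(1/\epsilon^2)$ trained trees. However, the values are integer multiples of $1/(n!)^2$, so polynomially many bits of accuracy determine them. Hence, in the hard cases, no deterministic method runs in time polynomial in $n$ and $\log(1/\epsilon)$ unless the permanent can be computed in polynomial time. It would be useful to know the complexity of deciding only whether a contributor is owed money.

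The exponent in Theorem 5.1 grows with the depth, although unlimited depth is easy. We do not know whether one-feature Shapley values take polynomial time when the depth limit is part of the input.

Finally, Lemma 3.1 makes no use of trees. Repeated examples form uniform blocks for any deterministic learner that ignores the order of its data. So the lemma may help to settle the complexity of data dividends for other learners.
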